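# Asynchronous Decentralised ADMM Needs Memoryless Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralised ADMM, the communication graph is covered by subgraphs that wake up at random times. We let each subgraph be either permanently awake or woken by its own renewal clock, and ask which clocks make the algorithm converge on every network. Among gap laws with a finite third moment, only the geometric ones do. For any other law and any relaxation parameter, we construct a network on which the iterates diverge exponentially, whatever the penalty parameter. Divergence is almost sure for zero costs and for suitable strongly convex quadratics. For arbitrary Lipschitz costs, it has probability close to one on an open set of initial points. The memory of the clock may be arbitrarily weak, and all but an arbitrarily small fraction of the coordinates may be updated at every iteration.

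## I. Introduction

Consider $n$ agents, each holding a private cost $f_i$, that wish to solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(x) \tag{1}$$

without a central node. One method is the asynchronous ADMM studied by Iutzeler et al. [2] for convex costs, and by Mafakheri, Manton and Shames [1] for nonconvex ones. It covers the communication graph by overlapping subgraphs, and only a random selection of them updates at each iteration. In the analysis, this selection is drawn afresh every time. In a running system, a subgraph is woken by some local process, which we call its *clock*.

*Example 1* (coin tosses). The subgraph wakes with probability $q$ at each iteration, independently of the past.

*Example 2* (bursty link). The subgraph is awake when its channel is available, and availability follows a two-state Markov chain [3].

*Example 3* (timer). The subgraph wakes every second iteration, or after a bounded random computation time.

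In all three examples, the gaps between wake-ups are independent and identically distributed (i.i.d.). Only the first clock is always memoryless.

The analysis in [1] suggests that this should not matter. Its sufficient conditions are a large penalty and the update of more than half of the coordinates. Its Remarks III.3 and IV.8 leave the cover arbitrary and ask only for positive activation probabilities. We therefore ask: *which gap laws can be used on every network?* We prove that Example 1 is the only case.

**Related Works.** For convex costs and i.i.d. activations, almost sure convergence was proved in [2] and extended to general relaxed block coordinate iterations in [4], [5]. Independent sampling also underlies the edge-based methods [6], [7] and the lossy-network analysis [8]. It is the discrete form of the Poisson clock model of gossip [9]. For cyclic updates, Chow, Wu and Yin [10] prove convergence with vanishing steps, or with small fixed steps under quasi-strong monotonicity.

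The closest negative results known to us concern particular schedules and other algorithms. Zhang [11, §3.3] finds numerically that a round-robin master–worker ADMM is unstable for some parameters. Hale, Nedić and Egerstedt [12] give a schedule of outdated multipliers under which a primal–dual gradient method fails. Chen et al. [13, Example 7] give a Markov activation rule that defeats a linear consensus iteration. The use of zero costs to obtain divergence for every penalty comes from the three-block counterexample of [14]. In these works the schedule or the problem is chosen to cause failure. Here the clock law is given, and it can be arbitrarily close to memoryless.

**Our Contribution.**

- We characterise the renewal clocks under which the algorithm converges on every network (Theorem IV.1). Sufficiency of memorylessness is known. To our knowledge, necessity is new.
- We compute the effect of a clock on the slowest oscillation of a layered network. The effect is governed by one explicit function, which vanishes identically only for geometric gaps (Lemmas IV.3–IV.5).
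- For the cover by edges, we show that a single link missing four iterations in each long period can cause divergence (Proposition V.1).

The proofs use Gordin's martingale decomposition [15] and perturbed test functions [16]. Our test function is modelled on Herman's subharmonicity argument [17]. See [18] for related perturbative results on i.i.d. matrix products.

**Organisation.** Section II introduces clocks. Section III gives the algorithm and the network, and reduces the iteration to a linear recursion. Section IV states and proves the main theorem, and Section V gives examples. The Appendix proves the averaging lemma that yields almost sure growth.

## II. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm. Let $\tau$ be a random positive integer with $\mathbb E\tau^3<\infty$. A *clock* with gap law $\tau$ is a stationary sequence $(\xi_k)_{k\in\mathbb Z}$ in $\{0,1\}$ whose ticks $\{k:\xi_k=1\}$ form a renewal process with gaps distributed as $\tau$. Put

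$$q:=\mathbb E\xi_0=1/\mathbb E\tau,\qquad G(b):=\mathbb E\,b^{\tau-1}.$$

The $\xi_k$ are independent exactly when $\tau$ is geometric, that is, when $G(b)=q/(1-(1-q)b)$. This includes $\tau\equiv1$.

Let $\mathcal F_k$ be generated by the values of all clocks strictly before time $k$. Let $z_k$ be bounded, stationary and $\mathcal F_{k+1}$-measurable. A *corrector* of $z$ is a stationary, centred, square-integrable, $\mathcal F_k$-measurable sequence $K^z_k$ such that

$$M^z_k:=z_k-\mathbb Ez_0+K^z_{k+1}-K^z_k\quad\text{satisfies}\quad \mathbb E[M^z_k\mid\mathcal F_k]=0. \tag{2}$$

A clock has a corrector. The waiting time $w_k:=\min\{t\ge0:\xi_{k+t}=1\}$ is square-integrable because $\mathbb E\tau^3<\infty$. It satisfies $w_{k+1}=w_k-1+\xi_k\tau'$, where $\tau'$ is a fresh gap. Hence we may take

$$K^\xi_k:=q\big(\mathbb Ew_0-\mathbb E[w_k\mid\mathcal F_k]\big).$$

On the event $\{\xi_0=1\}$, the variable $K^\xi_1$ equals a constant, which we denote by $K_*$.

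## III. The Algorithm and the Network

### A. The asynchronous algorithm

A *network* consists of connected subgraphs with vertex sets $\mathcal V_j$, whose union is a connected graph on the agents. Each subgraph is labelled *permanent* or *clocked*. Let $\mathcal N_i:=\{j:i\in\mathcal V_j\}$.

**Assumption III.1.** A permanent subgraph has $\xi_{j,k}=1$ for all $k$. The sequences $(\xi_{j,k})_k$ of the clocked subgraphs are independent clocks with gap law $\tau$.

The state is $s=(s_{j,i})_{j,\,i\in\mathcal V_j}$, with $s_{j,i}\in\mathbb R^d$. Let $\bar s_i$ be the mean of $s_{j,i}$ over $j\in\mathcal N_i$. For a penalty $\beta>0$ and a relaxation parameter $\lambda\in(0,2)$, iteration $k$ is

$$\begin{aligned}
x_i&\in\arg\min_x\ f_i(x)+\tfrac{\beta|\mathcal N_i|}{2}|x-\bar s_i|^2,\\
v_j&=\frac1{|\mathcal V_j|}\sum_{i\in\mathcal V_j}(2x_i-s_{j,i}),\\
s^+_{j,i}&=s_{j,i}+\lambda\xi_{j,k}(v_j-x_i).
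\end{aligned}\tag{3}$$

Ties are broken by a fixed measurable rule. Only the agents of awake subgraphs need to compute $x_i$.

To recover the ADMM form, write $s_{j,i}=\bar z_j-y_{j,i}/\beta$ with $\sum_i y_{j,i}=0$, and let $\bar x_j$ be the mean of $x_i$ over $\mathcal V_j$. An awake subgraph then performs

$$\bar z_j^+=(1-\lambda)\bar z_j+\lambda\bar x_j,\qquad y^+_{j,i}=y_{j,i}+\lambda\beta(x_i-\bar x_j).\tag{4}$$

For $\lambda=1$, this is Algorithm 1 of [1].

We say that the algorithm *diverges* if $\limsup_k k^{-1}\log|s^k|>0$. By (4), the estimates $x_i^k$ of the awake agents then also grow exponentially along a subsequence.

### B. A layered network

Fix integers $\ell_1,\ell_2\ge2$, an even integer $N$, a positive integer $m_N$, and a small $\delta>0$ with $1/\delta$ an integer. Put

$$L:=(\ell_1-1)(\ell_2-1),\qquad m_0:=\delta^{-2},\qquad m_1=\dots=m_{N-1}:=1.$$

The network has layers $l=0,\dots,N$.

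- An even layer consists of $L$ permanent subgraphs with $m_l/\delta^2$ agents each.
- An odd layer is one clocked subgraph with $Lm_l/\delta^2$ agents.

For $e=1,\dots,N$, *junction* $e$ joins layers $e-1$ and $e$. We write $e\sim l$ for these two layers, and call the odd one $e^\bullet$ and the even one $e^\circ$. Let $\ell_e$ equal $\ell_1$ for odd $e$ and $\ell_2$ for even $e$, and put

$$\theta_e:=1/\ell_e,\qquad \nu_e:=\theta_e/(1-\theta_e).$$

To form junction $e$, split the $L$ subgraphs of layer $e^\circ$ into groups of $\ell_e-1$. For each group, create one agent that belongs to the subgraphs of that group and to layer $e^\bullet$. The junction thus has $L\nu_e$ agents, each lying in $\ell_e$ subgraphs.

All remaining agents are *private*, meaning that they lie in one subgraph only. Each vertex set is given any connected graph.

### C. Derivation of the reduced recursion

We follow the first of the $d$ coordinates. Define three means:

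- $c_l$, the mean of $s_{j,i}$ over the private agents of layer $l$;
- $\hat s_e$, the mean of $\bar s_i$ over junction $e$;
- $\sigma_e$, the mean of the $L$ values $s_{j,i}$ with $i$ in junction $e$ and $j$ in layer $e^\circ$.

Put

$$g_e:=c_{e^\bullet}-c_{e^\circ},\qquad y_e:=\delta(\sigma_e-c_{e^\circ}),\qquad u_e:=\hat s_e-c_{e^\circ},\qquad X:=(g,y)\in\mathbb R^{2N}.$$

The linear map $s\mapsto(X,u)$ is onto.

Suppose first that $x_i=\bar s_i$ for all $i$, as happens for zero costs. Let $c_l+\Delta_l$ be the mean of $v_j$ over layer $l$. The entries of junction $e$ in its clocked subgraph have mean $\ell_e\hat s_e-(\ell_e-1)\sigma_e$. Therefore

$$m_l\Delta_l=\begin{cases}\sum_{e\sim l}\big(\delta y_e+\delta^2[(\nu_e-1)u_e-\nu_eg_e]\big),& l\text{ odd},\\[2pt] \sum_{e\sim l}\big(-\delta y_e+2\delta^2u_e\big),& l\text{ even}.\end{cases}\tag{5}$$

Write $\xi$ for the current value of the clock of layer $e^\bullet$. Averaging the last line of (3) gives

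$$\begin{aligned}
g_e^+&=g_e+\lambda(\xi\Delta_{e^\bullet}-\Delta_{e^\circ}),\\
y_e^+&=y_e-\lambda\delta u_e,\\
u_e^+&=\big(1-\lambda+\lambda\theta_e(1-\xi)\big)u_e+\lambda\theta_e\xi g_e+\theta_e(g_e^+-g_e).
\end{aligned}\tag{6}$$

Thus $X$ moves slowly, while $u$ contracts whether or not the clock ticks. We now eliminate $u$.

For one clock and $\theta\in(0,\frac12]$, put

$$\nu:=\frac{\theta}{1-\theta},\qquad b:=1-\lambda+\lambda\theta,\qquad \rho_k:=b-\lambda\theta\xi_k.$$

Both possible values of $\rho_k$ lie in $(-1,1)$. So each of the following recursions has a unique bounded solution on $\mathbb Z$, which is stationary and $\mathcal F_k$-measurable:

$$\begin{aligned}
\pi_{k+1}&=\rho_k\pi_k+\lambda\theta\xi_k,\\
\psi^\bullet_{k+1}&=\rho_k\psi^\bullet_k+\lambda\xi_k(\theta-\pi_{k+1}),\\
\psi^\circ_{k+1}&=\rho_k\psi^\circ_k+\lambda(\theta-\pi_{k+1}).
\end{aligned}\tag{7}$$

Also put $\zeta^\bullet_k:=\xi_k(\nu+(1-\nu)\pi_k)$ and $\zeta^\circ_k:=2\pi_k$.

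At junction $e$, we form these sequences with $\theta_e$ and the clock of $e^\bullet$, and write $\rho_{e,k}$ and $\pi_{e,k}$. The symbols $\psi_{l,e,k}$ and $\zeta_{l,e,k}$ denote the $\bullet$ versions if $l=e^\bullet$, and the $\circ$ versions if $l=e^\circ$.

Let $\mathbf 1_l\in\mathbb R^N$ be the indicator vector of $\{e:e\sim l\}$. Put $Y_l:=\mathbf 1_l^Ty/m_l$ for $l\ge1$, and $Y_0:=0$. With $\xi_{l,k}=1$ for even $l$, define

$$H_k:=\sum_{l=1}^N\frac{\xi_{l,k}}{m_l}\mathbf 1_l\mathbf 1_l^T,\qquad P_k:=\operatorname{diag}(\pi_{e,k}),\qquad A_kX:=(H_ky,\,-P_kg),$$

$$B_kX:=-\frac1\lambda\Big(\sum_{l=1}^N\frac{\mathbf 1_l}{m_l}\sum_{e\sim l}\zeta_{l,e,k}\,g_e,\ \Big(\sum_{l\sim e}\psi_{l,e,k}Y_l\Big)_{e}\Big).$$

These matrices are bounded and do not depend on $\delta$. In the next lemma, the implied constants are deterministic and independent of $\delta$.

**Lemma III.2.** *Let $\delta$ be small, and put $\gamma:=\lambda\delta$ and $k_0:=\lceil\delta^{-1/2}\rceil$. Suppose that $|u^0|<|X^0|$, and that the following holds at all times $k<k_1\le\infty$.*

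(E) *The mean of $x_i-\bar s_i$ over any junction, and over the private agents of any layer, has absolute value at most $\delta^3|X^k|$.*

*Then $|X^{k+1}-X^k|=O(\delta|X^k|)$ for $k<k_1$. Moreover, for $k_0\le k<k_1$,*

$$X^{k+1}=(I+\gamma A_k+\gamma^2B_k)X^k+O(\gamma^3|X^k|).\tag{8}$$

*Proof.* Under (E), equations (5) and (6) hold with errors $O(\delta^3|X|)$. Let $\bar\rho<1$ bound all $|\rho_{e,k}|$. If $|u|\le4|X|/(1-\bar\rho)$, then

$$X^+=X+O(\delta|X|),\qquad |u^+|\le\bar\rho|u|+(1+O(\delta))|X|.$$

For small $\delta$, the bound on $u$ therefore persists by induction. This proves the first claim and gives $\Delta_0=O(\delta^3|X|)$.

By (6) and (7),

$$u_e^+-\pi_{e,k+1}g_e^+=\rho_{e,k}(u_e-\pi_{e,k}g_e)+(\theta_e-\pi_{e,k+1})(g_e^+-g_e)+O(\delta^3|X|).$$

Also, $g_e^+-g_e=\lambda\delta\sum_{l\sim e}\xi_{l,k}Y_l+O(\delta^2|X|)$ and $Y_l^+=Y_l+O(\delta|X|)$. Hence the remainder

$$R_e:=u_e-\pi_{e,k}g_e-\delta\sum_{l\sim e}\psi_{l,e,k}Y_l$$

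satisfies $R_e^+=\rho_{e,k}R_e+O(\delta^2|X|)$. It follows that

$$\frac{|R^+|}{|X^+|}\le\frac{1+\bar\rho}2\,\frac{|R|}{|X|}+O(\delta^2).$$

This ratio is $O(1)$ at time $0$, so it is $O(\delta^2)$ from time $k_0$ on. Substituting for $u$ in (5) and (6) gives (8). ∎

## IV. Convergence and Divergence Analysis

The following is our main result.

**Theorem IV.1.** *Let $\lambda\in(0,2)$ and $\mathbb E\tau^3<\infty$, and let Assumption III.1 hold.*

*i. Suppose that $\tau$ is geometric. Take any network, any $\beta>0$, any $s^0$, and any real-valued convex costs for which (1) has a solution. Then all $x_i^k$ converge almost surely to a common solution.*

*ii. Suppose that $\tau$ is not geometric, and let $\varepsilon>0$. There is a network, whose clocked subgraphs hold less than a fraction $\varepsilon$ of the coordinates of $s$, on which the following hold for every $\beta>0$.*

- *(a) If all $f_i=0$, the algorithm diverges almost surely from Lebesgue-almost every $s^0$.*
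- *(b) The same is true for some strongly convex quadratic costs $f_i$, which depend on $\beta$.*
- *(c) For any Lipschitz costs, convex or not, there is a nonempty open set of $s^0$ from which the algorithm diverges with probability at least $1-\varepsilon$.*

**Remark IV.2.** The mean dynamics of (8) are those of a chain of oscillators. Relative to its squared frequency, the slowest mode is damped by an amount that stays bounded as $N$ grows. A clock with memory adds or removes energy at each junction, by an amount that depends on $\ell_e$. Alternating two values of $\ell_e$ makes these contributions add up to a gain of order $N$.

The proof needs three lemmas. The first computes the contribution of one junction.

### A. The effect of one clock

In the notation of (7), define

$$\kappa(\theta):=\lambda\theta\left(\frac{G(b)}{1-bG(b)}-\frac q{1-b}\right),\qquad b=1-\lambda+\lambda\theta.\tag{9}$$

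**Lemma IV.3.** *The mean $p:=\mathbb E\pi_0$ is positive, and $\pi$ has a corrector $K^\pi$ for which the numbers*

$$\alpha^\circ:=\frac{\mathbb E[\zeta_0^\circ+\psi_0^\circ]}{\lambda},\qquad
\alpha^\bullet:=\frac1q\left(\frac{\mathbb E[\zeta_0^\bullet+\psi_0^\bullet]}{\lambda}+\mathbb E[K_1^\xi\pi_0]+\mathbb E[K_1^\pi\xi_0]\right)$$

*satisfy*

$$\alpha^\circ-\alpha^\bullet=p\left(\frac{2\kappa(\theta)}{\lambda q}-C_*\right).\tag{10}$$

*The constant $C_*$ does not depend on $\theta$.*

*Proof.* Let $h_k:=1+\rho_k+\rho_k\rho_{k+1}+\cdots$, so that $h_k=1+\rho_kh_{k+1}$. Expanding the recursion shows that a bounded stationary solution of $z_{k+1}=\rho_kz_k+\iota_k$ has mean $\mathbb E[\iota_0h_1]$. We apply this to $\pi$, to $1-\pi$, and to $\psi^\bullet-q\psi^\circ$:

$$\begin{gathered}
p=\lambda\theta\,\mathbb E[\xi_0h_1],\qquad 1-p=\lambda(1-\theta)\,\mathbb Eh_1,\\
\mathbb E[\psi_0^\bullet-q\psi_0^\circ]=\lambda\,\mathbb E[(\xi_0-q)(\theta-\pi_1)h_1].
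\end{gathered}\tag{11}$$

Write $G=G(b)$ and $\bar h:=\mathbb E[h_1\mid\xi_0=1]$. Conditioning on the next tick gives

$$\bar h=\frac{1-bG}{1-b}+(1-\lambda)G\bar h.$$

Since $p=\lambda\theta q\bar h$ and $1-b=\lambda(1-\theta)$, we obtain

$$p=q\nu\,\frac{1-bG}{1-(1-\lambda)G}>0,\qquad\text{and hence}\qquad q\nu(1-p)-p=p\,\kappa(\theta).\tag{12}$$

Next, $\pi_kh_k-\pi_{k+1}h_{k+1}=\pi_k-\lambda\theta\xi_kh_{k+1}$. The renewal property gives $\mathbb E[\lambda\theta\xi_kh_{k+1}\mid\mathcal F_{k+1}]=(p/q)\xi_k$. So a corrector of $\pi$ is

$$K_k^\pi:=\pi_k\,\mathbb E[h_k\mid\mathcal F_k]-\mathbb E[\pi_0h_0]+\frac pqK_k^\xi.$$

It satisfies $\mathbb E[K_1^\pi\xi_0]=\mathbb E[(\xi_0-q)\pi_1h_1]+pK_*$. Combining this with (11) and (12),

$$\frac{\mathbb E[\psi_0^\bullet-q\psi_0^\circ]}\lambda+\mathbb E[K_1^\pi\xi_0]=\theta\,\mathbb E[(\xi_0-q)h_1]+pK_*=pK_*-\frac{p\kappa(\theta)}\lambda.\tag{13}$$

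For the remaining terms, put $\Gamma:=\operatorname{Cov}(\xi_0,\pi_0)$ and write

$$\pi_1=b\pi_0+\lambda\theta\xi_0(1-\pi_0).$$

Taking expectations gives $\nu\,\mathbb E[\xi_0(1-\pi_0)]=p$. Thus $\mathbb E\zeta_0^\bullet=p+pq+\Gamma$, and $\nu\Gamma=p\kappa(\theta)$ by (12).

Multiplying the same recursion by $K_1^\xi$ gives

$$\mathbb E[K_1^\xi\pi_1]=b\,\mathbb E[K_1^\xi\pi_0]+(1-b)pK_*.$$

By stationarity and (2), the left side equals $\mathbb E[K_0^\xi\pi_0]=\mathbb E[K_1^\xi\pi_0]+\Gamma$. Hence $\mathbb E[K_1^\xi\pi_0]=pK_*-\Gamma/(\lambda(1-\theta))$, and so

$$\frac{\mathbb E[\zeta_0^\bullet-q\zeta_0^\circ]}\lambda+\mathbb E[K_1^\xi\pi_0]=\frac{p(1-q)}\lambda+pK_*-\frac{p\kappa(\theta)}\lambda.\tag{14}$$

The left sides of (13) and (14) add up to $q(\alpha^\bullet-\alpha^\circ)$. This proves (10) with $C_*=(1-q)/(\lambda q)+2K_*/q$. ∎

**Lemma IV.4.** *If $\tau$ is not geometric, there are integers $\ell_1,\ell_2\ge2$ with $\kappa(1/\ell_1)>\kappa(1/\ell_2)$.*

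*Proof.* Otherwise $\kappa(1/\ell)$ is constant in $\ell$. It tends to $0$ as $\ell\to\infty$, so the constant is $0$. The bracket in (9) is analytic for $|b|<1$, and its zeros then accumulate at $1-\lambda\in(-1,1)$. It therefore vanishes identically, which means that $G(b)=q/(1-(1-q)b)$. ∎

### B. The slowest mode

Let $\bar A$, $\bar H$ and $\bar P=\operatorname{diag}(p_e)$ be the means of $A_k$, $H_k$ and $P_k$. Taking correctors entrywise gives

$$A_k=\bar A+M_k+K_k-K_{k+1},\tag{15}$$

where $M_kX=(M_k^Hy,-M_k^Pg)$ and $K_kX=(K_k^Hy,-K_k^Pg)$. Put $D:=\mathbb E[B_0+K_1A_0]$.

The matrix $\bar P^{1/2}\bar H\bar P^{1/2}$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. So its eigenvalues $\omega_1^2<\dots<\omega_N^2$ are simple, and every eigenvector has a nonzero first entry. Take $\omega_r>0$, and choose real vectors with

$$\bar H\chi^r=\omega_r^2\phi^r,\qquad \chi^r=\bar P\phi^r,\qquad \langle\chi^r,\phi^r\rangle=1.$$

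Right and left eigenvectors of $\bar A$ for the eigenvalue $\mathrm i\omega_r$ are

$$\mathbf e_r:=\tfrac12\big(\phi^r,\ \mathrm i\chi^r/\omega_r\big),\qquad a_r(X):=(\chi^r)^Tg-\mathrm i\omega_r(\phi^r)^Ty.$$

Every real $X$ equals $2\operatorname{Re}\sum_ra_r(X)\mathbf e_r$. Define

$$\mu_r:=\omega_r^2+2\operatorname{Re}a_r(D\mathbf e_r),\qquad \varsigma_r:=\mathbb E|a_1(M_0\mathbf e_r)|^2+\mathbb E|a_1(M_0\bar{\mathbf e}_r)|^2.$$

Here $\mu_r$ measures the mean gain of mode $r$, and $\varsigma_r$ the noise that mode $r$ feeds into mode $1$.

**Lemma IV.5.** *If $\kappa(\theta_1)>\kappa(\theta_2)$, then $N$ and $m_N$ can be chosen so that:*

*i. $\omega_{r+1}-\omega_r>2\omega_1$ for all $r<N$;*

*ii. $\mu_1>4\varsigma_1$;*

*iii. if $\tau$ is not constant, then $\varsigma_r>0$ for all $r$.*

*Proof.* Fix $N$ and let $m_N\to\infty$. The limiting tridiagonal matrix still has simple eigenvalues, and the kernel of the limit of $\bar H$ is spanned by $((-1)^e)_e$. Thus $\omega_1\to0$ while the gaps between the frequencies stay bounded below. This gives (i).

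Write $\phi=\phi^1$ and $\chi=\chi^1$. Put $U_0:=0$, and for $l\ge1$ put

$$U_l:=\frac{\mathbb E\xi_{l,0}}{m_l\,\omega_1^2}\,\mathbf 1_l^T\chi.$$

The eigenvalue equation then reads $U_{e-1}+U_e=\phi_e$.

Since $K_1A_0X=-(K_1^HP_0\,g,\ K_1^PH_0\,y)$, the matrix $D$ is block diagonal, with blocks $D^g$ and $D^y$. Using the definition of $B_k$ and the fact that correctors are centred, we find

$$2\operatorname{Re}a_1(D\mathbf e_1)=\chi^TD^g\phi+\phi^TD^y\chi=-\omega_1^2\sum_e\phi_e\big(\alpha_e^\bullet U_{e^\bullet}+\alpha_e^\circ U_{e^\circ}\big).$$

Substituting $U_{e^\bullet}=\phi_e-U_{e^\circ}$ and using (10) gives

$$\frac{\mu_1}{\omega_1^2}=1-\sum_e\alpha_e^\bullet\phi_e^2-\sum_e\left(\frac{2\kappa(\theta_e)}{\lambda q}-C_*\right)\chi_eU_{e^\circ}.\tag{16}$$

The first sum is bounded independently of $N$, because $\sum_ep_e\phi_e^2=1$.

For the second sum, put $\varpi:=1/p_1+1/p_2$. With a suitable choice of sign, $\chi_e\to(-1)^e(N\varpi/2)^{-1/2}$. For even $l\ge2$, it follows that

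$$U_l-U_{l-2}=\phi_l-\phi_{l-1}\to\varpi\,(N\varpi/2)^{-1/2}.$$

Hence $\chi_eU_{e^\circ}\to(-1)^e\,e^\circ/N$. These limits sum to $(N+2)/4$ over even $e$, and to $-(N-2)/4$ over odd $e$. Therefore

$$\lim_{m_N\to\infty}\frac{\mu_1}{\omega_1^2}=\frac{N}{2\lambda q}\big(\kappa(\theta_1)-\kappa(\theta_2)\big)+O(1),\tag{17}$$

where the last term is bounded independently of $N$.

We turn to the noise. Direct substitution and the independence of the clocks give

$$2\varsigma_r=\frac{\mathbb E(M_0^\xi)^2}{\omega_r^2}\sum_{l\text{ odd}}(\mathbf 1_l^T\chi)^2(\mathbf 1_l^T\chi^r)^2+\omega_1^2\,\mathbb E\big(\phi^TM_0^P\phi^r\big)^2.\tag{18}$$

Take $r=1$. For odd $l$ we have $\mathbf 1_l^T\chi=\omega_1^2U_l/q$, so the first term is $O(\omega_1^6)$ for fixed $N$. By Minkowski's inequality, the second term is at most $C\omega_1^2$, with $C$ independent of $N$. By (17), part (ii) holds if we take first $N$ and then $m_N$ large.

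Finally, suppose that $\tau$ is not constant. Then $\mathbb E(M_0^\xi)^2>0$. Otherwise $\sum_{k<T}(\xi_k-q)=K^\xi_0-K^\xi_T$ would be bounded in $L^2$, contrary to the renewal central limit theorem. The first row of the eigenvalue equation gives $q\mathbf 1_1^T\chi^r=\omega_r^2\phi_1^r\ne0$ for every $r$. So the term $l=1$ in (18) is positive, which proves (iii). ∎

### C. Proof of Theorem IV.1

*Part i.* This part is known, and we recall why. Iteration (3) is the relaxed block coordinate iteration of a Douglas–Rachford operator, which is firmly nonexpansive for convex costs. Suppose that such an operator has a fixed point, that $\lambda\in(0,2)$, and that the sets of updated blocks are i.i.d. with every block having positive probability. Then the iterates converge almost surely to a fixed point [4, Theorem 3].

A fixed point exists. Take a solution $x^*$ and subgradients of the $f_i$ at $x^*$ that sum to zero. By connectivity, these can be written as $-\sum_jy_{j,i}$ with $\sum_iy_{j,i}=0$, and then $s_{j,i}=x^*-y_{j,i}/\beta$ is fixed. Conversely, at a fixed point all $x_i$ agree, and the subgradients $\beta|\mathcal N_i|(\bar s_i-x_i)$ sum to zero. Since $x_i$ depends continuously on $s$, part i follows.

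*Part ii.* Choose $\ell_1,\ell_2$ by Lemma IV.4, and $N,m_N$ by Lemma IV.5. Then take $\delta$ small enough for Lemma III.2 and for Lemma A.1 of the Appendix. The clocked fraction of the coordinates is at most $N\delta^2$, which we may assume is less than $\varepsilon$.

Put $W(X):=\sum_{r\ge2}|a_r(X)|^2$. Let $\mathcal C$ be the nonempty open cone of states with

$$|u|<|X|\qquad\text{and}\qquad |a_1(X)|^2>3W(X).$$

If $s^0\in\mathcal C$ and (E) holds before time $k_0$, then $X^{k_0}=X^0+O(\sqrt\delta\,|X^0|)$. So $X^{k_0}$ meets the initial condition of Lemma A.1, which we apply from time $k_0$.

(a) For zero costs, (E) always holds. By Lemma A.1, $|X^k|$ grows exponentially almost surely for each $s^0\in\mathcal C$, and hence so does $|s^k|$. For a fixed realisation of the clocks, the initial states that do not diverge form a linear subspace. We have just shown that this subspace is almost surely proper. Fubini's theorem completes the proof.

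(b) Give the private agents of layer $0$ the cost $\frac\beta2|x|^2$, and all other agents the cost $\frac{\beta\delta^4}2|x|^2$.

The private agents of layer $0$ now have $2x_i-s_{j,i}=0$. So we redefine $c_0:=0$ and drop these agents from (E). Formula (5) is unchanged. The only change in (6) is that $c_0$ no longer moves by $\lambda\Delta_0$, and this is an error of size $O(\delta^3|X|)$.

Each $c_l$ is now a signed sum of entries of $g$. The means in (E) are therefore $O(\delta^4(|X|+|u|))$, so (E) holds at every step of the induction in Lemma III.2. The iteration is linear, and the argument of (a) applies.

(c) If the costs are $\Lambda$-Lipschitz, then $|x_i-\bar s_i|\le2\Lambda/\beta$. So (E) holds before the first time $k_1$ at which $\delta^3|X^k|<2\Lambda/\beta$. If $s^0\in\mathcal C$ and $|X^0|$ is large, then $k_1>k_0$.

Continue the sequence $X^k$ beyond $k_1$ by (8) with zero error. By Lemma A.1, with probability at least $1-\varepsilon$, this sequence grows exponentially and never falls below a fixed multiple of $|X^0|$. For large $|X^0|$ this forces $k_1=\infty$, so the sequence is the true one. ∎

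## V. Examples

**Bursty links.** In Example 2, let $q\in(0,1)$ be the stationary probability of being awake, and let $\varrho$ be the lag-one correlation. The renewal equation gives

$$\frac{G(b)}{1-bG(b)}=\sum_{k\ge1}b^{k-1}\,\mathbb P(\xi_k=1\mid\xi_0=1)=\sum_{k\ge1}b^{k-1}\big(q+(1-q)\varrho^k\big).$$

Therefore

$$\kappa(1/\ell)=\frac{\lambda\varrho(1-q)}{\ell\,(1-\varrho+\lambda\varrho)-\lambda\varrho}.$$

For every $\varrho\ne0$ we may take $\{\ell_1,\ell_2\}=\{2,3\}$, so no agent lies in more than three subgraphs. The case $q=\frac12$, $\varrho=-1$ is the timer that wakes every second iteration.

Both conditional wake-up probabilities can be arbitrarily close to one. Hence a large penalty, majority activation and a lower bound on the activation probabilities do not together guarantee convergence of Algorithm 1 of [1]. This does not conflict with results that assume independent draws.

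**Covers by edges.** The experiments in [1] use a ring covered by its edges. With zero costs, every update (3) on that ring replaces an entry of $s$ by a convex combination of two entries. So no schedule causes divergence there. Other covers by edges are less robust.

**Proposition V.1.** *Let $T$ be large, and let $n_0+1$ be the integer nearest to $(T+2)^2/(2\pi^2)$. Join the centres of two stars, each with $n_0$ leaves, by a bridge, and cover this tree by its edges. Suppose that the bridge is alternately awake for $T$ iterations and asleep for four, and that all other edges are permanent. Then, for zero costs, $\lambda=1$ and every $\beta>0$, the algorithm diverges from almost every $s^0$.*

*Proof.* By linearity, one diverging initial state suffices, and we may take $d=1$. Consider states that treat the leaves of a star alike and change sign when the two stars are exchanged. This set of states is invariant.

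In the first star, let $a$ be the centre entry of a leaf edge, and $z$ the mean of that edge's two entries. Put $\delta:=(2n_0+2)^{-1/2}$, and let $y/\delta$ be the bridge entry at the first centre. Then (3) reads

$$a^+=z,\qquad z^+=z+\delta y-\delta^2a,\qquad y^+=y-\xi\big(\delta(1-2\delta^2)a+2\delta^2y\big),$$

where $\xi$ indicates that the bridge is awake.

Start from $z=y=1$ and $a=1-\delta$, and put $Z=(z,y)$. By induction, $a=z-\delta y+O(\delta^2|Z|)$ at all times. Up to errors $O(\delta^3|Z|)$, awake and sleeping iterations therefore multiply $Z$ by

$$e^{-\delta^2/2}\begin{pmatrix}\cos\delta&\sin\delta\\-\sin\delta&\cos\delta\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\delta\\0&1\end{pmatrix},$$

respectively. Since $(T+2)\delta=\pi+O(\delta^2)$, one period maps

$$z\pm y\ \longmapsto\ -\big(1+\delta(\pm2-\pi/2)\big)(z\pm y)+O(\delta^2|Z|).$$

Because $2>\pi/2$, for small $\delta$ the cone $|z-y|\le|z+y|$ is preserved from one period to the next, and $|z+y|$ grows geometrically. ∎

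## VI. Conclusion

Among renewal clocks with a finite third moment, memorylessness is exactly the condition under which asynchronous decentralised ADMM converges on every network. No penalty, no fixed relaxation parameter and no required fraction of updated coordinates below one can replace it.

The networks of Theorem IV.1 depend on the clock law and on $\lambda$. They mix permanent and clocked subgraphs, and their subgraphs are large. We have not bounded their size. We also leave open whether the characterisation persists when every subgraph is an edge, or when every subgraph is clocked.

## Appendix: An Averaging Lemma

We keep the notation of Section IV, including $W=\sum_{r\ge2}|a_r|^2$.

**Lemma A.1.** *Assume conclusions (i)–(iii) of Lemma IV.5, and fix the implied constant in (8). There is $c>0$ such that, for all small $\gamma$ and every $\varepsilon'>0$, some $R<\infty$ has the following property. If $X^k$ is $\mathcal F_k$-measurable, satisfies (8) for all $k\ge0$, and has $X^0\neq0$ and $|a_1(X^0)|^2\ge2W(X^0)$, then*

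$$\mathbb P\big(|X^k|\ge e^{c\gamma^2k-R}\,|X^0|\ \text{ for all }k\big)\ge1-\varepsilon'.$$

*Proof.* Each entry of $A_k$, $B_k$, $K_k$, $M_k$ and $K_{k+1}A_k$ is a sum of terms that depend on one clock each. For the product, this holds because every junction touches exactly one clocked layer. A single clock is ergodic, so the time averages of these matrices converge almost surely to their means.

Steps 1–3 treat nonconstant $\tau$, and Step 4 treats constant $\tau$.

*Step 1: a test function.* For $\eta\in(0,1]$, let $V:=|a_1|^2+\eta W$, with associated bilinear form $V(\cdot,\cdot)$, and let $\Psi:=\log V$. The flow $e^{t\bar A}$ preserves $V$. Define

$$\bar F(X):=\frac{2V(X,DX)+V(\bar AX)+\mathbb EV(M_0X)}{V(X)}-\frac{2\,\mathbb E\,[V(X,M_0X)^2]}{V(X)^2}.$$

Let $\langle\cdot\rangle$ denote the long-time average along the flow. We claim that, for small $\eta$, $\langle\bar F\rangle$ is bounded below by a positive constant.

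Normalise $V(X)=1$ and put $z:=\eta W(X)=1-|a_1(X)|^2$. In this step, $C$ denotes constants independent of $\eta$. Let

$$\Xi:=\sum_{r\ge2}\varsigma_r|a_r(X)|^2.$$

By (iii), $c_0z/\eta\le\Xi\le Cz/\eta$ for some $c_0>0$. Since the frequencies are distinct,

$$\langle2V(X,DX)+V(\bar AX)\rangle\ge\mu_1-Cz,\qquad\langle\mathbb EV(M_0X)\rangle\ge\Xi.$$

Split $X=X'+X''$, where $X'$ is the component in mode $1$. Then $V(X,M_0X)=T_1+T_2+T_3$, with

$$T_1=\operatorname{Re}\big(\overline{a_1(X)}\,a_1(M_0X'')\big),\quad T_2=\operatorname{Re}\big(\overline{a_1(X)}\,a_1(M_0X')\big),\quad T_3=\eta W(X,M_0X).$$

We estimate these terms in the norm $\|T\|^2:=\langle\mathbb ET^2\rangle$.

- By (i), $\pm\omega_r\pm\omega_{r'}\ne2\omega_1$ for $r,r'\ge2$. So the square of the complex product in $T_1$ averages to zero, and $2\|T_1\|^2=(1-z)\Xi$.
- The frequencies of $T_2$ are $0$ and $\pm2\omega_1$. Those of $T_1$ are $\pm\omega_r\pm\omega_1$ with $r\ge2$. By (i), $T_1$ and $T_2$ are orthogonal. Also $\|T_2\|^2\le\varsigma_1$.
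- We have $\|T_3\|\le C(\sqrt{\eta z}+z)$. Hence $\|T_3\|^2\le Cz$, and $4\|T_1\|\|T_3\|\le Cz+C\sqrt\Xi\,z\le C'z+\Xi z/2$.

Consequently,

$$2\|T_1+T_2+T_3\|^2\le2\|T_1\|^2+4\|T_1\|\|T_3\|+4\|T_2\|^2+4\|T_3\|^2\le(1-z/2)\,\Xi+4\varsigma_1+Cz.$$

It follows that

$$\langle\bar F\rangle\ge\mu_1-4\varsigma_1-Cz+\frac{c_0z^2}{2\eta}\ge\mu_1-4\varsigma_1-\frac{C^2\eta}{2c_0}.$$

By (ii), this is positive for small $\eta$, which we now fix.

The function $t\mapsto\bar F(e^{t\bar A}X)$ is a trigonometric polynomial with fixed frequencies and bounded coefficients. So there are $S,c_1>0$ such that its average over $[0,S]$ is at least $c_1$ for all $X\ne0$. The function

$$\Theta(X):=\int_0^S(1-t/S)\,\bar F(e^{t\bar A}X)\,dt$$

is smooth and homogeneous of degree zero. Integration by parts gives

$$\bar F(X)+\Theta'(X)[\bar AX]\ge c_1.\tag{19}$$

*Step 2: the one-step expansion.* Put

$$\Phi_k:=\Psi(X^k)+\gamma\,\Psi'(X^k)[K_kX^k]+\gamma\,\Theta(X^k).$$

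Taylor's formula, (8), (15) and the identity $\Psi'(X)[\bar AX]=0$ give

$$\Phi_{k+1}-\Phi_k=\gamma\,\Psi'(X^k)[M_kX^k]+\gamma^2F_k(X^k)+O\big(\gamma^3(1+|K_{k+1}|)\big).\tag{20}$$

Here, with $Q_X(E):=\frac12\Psi''(X)[EX,EX]$ for a matrix $E$,

$$F_k(X):=\Psi'(X)[(B_k+K_{k+1}A_k)X]+Q_X(\bar A+M_k+K_k)-Q_X(K_{k+1})+\Theta'(X)[A_kX].$$

Thus $F_k$ is a linear combination of finitely many fixed smooth functions that are homogeneous of degree zero. Its coefficient vector $Z_k$ is stationary and integrable. It consists of the entries of

$$B_k+K_{k+1}A_k,\qquad A_k,\qquad (\bar A+M_k+K_k)^{\otimes2}-K_{k+1}^{\otimes2}.$$

The time averages of these three arrays converge, almost surely and in $L^1$, to

$$D,\qquad\bar A,\qquad\bar A^{\otimes2}+\mathbb EM_0^{\otimes2}.$$

For the third array, note that $K_k^{\otimes2}-K_{k+1}^{\otimes2}$ telescopes. The products of $M_k$ with $K_k$ are stationary integrable martingale differences, as are the products of parts of $M_k$ from different clocks. They therefore average to zero. The remaining terms involve one clock each.

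It follows that $\mathbb EF_0(X)$ is the left side of (19).

*Step 3: summation.* Over a block of $T_0$ iterations, $X^k/|X^k|$ moves by $O(\gamma T_0)$. So, with all sums taken over the block,

$$\sum F_k(X^k)\ge c_1T_0-C\Big|\sum(Z_k-\mathbb EZ_0)\Big|-C\gamma T_0\sum|Z_k|.\tag{21}$$

Let $t_0$ be the greatest common divisor of the support of $\tau$, and take $T_0$ to be a multiple of $t_0$. The phases of the clocks modulo $t_0$ take at most $t_0^N$ equally likely joint values. Given the phases, the clocks are independent dilations of aperiodic stationary renewal processes. They are therefore jointly mixing under the shift by $t_0$. Hence the average over blocks of any nonnegative integrable function of the clocks converges almost surely, to at most $t_0^N$ times its mean.

By the $L^1$ convergence in Step 2, we can fix $T_0$ so that the second term on the right of (21) has long-run average at most $c_1T_0/8$ per block. For small $\gamma$, the third term and the errors in (20), divided by $\gamma^2$, together contribute at most another $c_1T_0/8$. The last incomplete block and $|K_T|$ are almost surely $o(T)$. Summing (20), we get for all $T$

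$$\Psi(X^T)-\Psi(X^0)\ge\mathcal M_T+\tfrac12c_1\gamma^2T-R_0.$$

Here $R_0$ is almost surely finite and depends only on the clocks and $\gamma$, and

$$\mathcal M_T:=\gamma\sum_{k<T}\Psi'(X^k)[M_kX^k]$$

is a martingale whose increments are bounded by $C|M_k|$. The Hájek–Rényi inequality for martingales gives

$$\mathbb P\big(\exists T:\ |\mathcal M_T|>R_1+\tfrac14c_1\gamma^2T\big)\le C\sum_{k\ge1}\big(R_1+\tfrac14c_1\gamma^2k\big)^{-2}.$$

This bound tends to zero as $R_1\to\infty$, uniformly over the sequences $X^k$. Since $\Psi(X)=2\log|X|+O(1)$, the lemma follows with $c=c_1/8$.

*Step 4: constant $\tau$.* Now $M_k=0$, all coefficients are $\tau$-periodic, and there are finitely many phases. The sequence $B_k+K_{k+1}A_k-D-\bar AK_k$ has zero mean over a period. So it equals $K'_k-K'_{k+1}$ for some periodic $K'$. The vector $\tilde X^k:=(I+\gamma K_k+\gamma^2K'_k)X^k$ then satisfies

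$$\tilde X^{k+1}=(I+\gamma\bar A+\gamma^2D)\tilde X^k+O(\gamma^3|\tilde X^k|).$$

The eigenvalues of $\bar A$ are simple. Hence this matrix has left eigenvectors $\tilde a_r=a_r+O(\gamma)$, with eigenvalues of squared modulus $1+\gamma^2\mu_r+O(\gamma^3)$.

By (ii), $\mu_1>0$. Let $\mu_+$ be the least positive $\mu_r$, and put

$$\mathcal Q:=\sum_{\mu_r>0}|\tilde a_r|^2-\sum_{\mu_r\le0}|\tilde a_r|^2.$$

The initial condition gives $\mathcal Q(\tilde X^0)\ge c_2|X^0|^2$ for some $c_2>0$. Whenever $\mathcal Q(\tilde X^k)>0$, the first sum is comparable to $|\tilde X^k|^2$. So, for small $\gamma$,

$$\mathcal Q(\tilde X^{k+1})\ge\big(1+\tfrac12\gamma^2\mu_+\big)\,\mathcal Q(\tilde X^k).$$

Since $\mathcal Q(\tilde X^k)\le C|X^k|^2$, the required bound holds for every choice of phases. ∎
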